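# Optimality conditions for steady second grade fluids with large controls in balls of H(curl)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for a steady second grade fluid in a smooth, bounded, simply connected plane domain, with a Navier-slip boundary condition and controls in $H(\mathrm{curl})$. Arada and Cipriano derived necessary optimality conditions when the optimal control is small. We prove that conditions of Fritz John type, with a weak adjoint state, hold at every solution for a class of admissible sets that contains all balls of $H(\mathrm{curl})$ centred at the origin. Neither smallness nor additional integrability of the curl is assumed, and the conditions are qualified for almost every radius. For an arbitrary closed convex admissible set, we obtain the Fritz John conditions when a Weissenberg number, computed only at the stagnation points of the optimal flow, is less than $2$. Both results also hold with a Dirichlet boundary condition.

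## 1. Introduction

The stress in an incompressible fluid of second grade is $-\pi\mathbb I+\nu A_1+\alpha_1A_2+\alpha_2A_1^2$, where $A_1,A_2$ are the first two Rivlin–Ericksen tensors. Thermodynamics leads to $\alpha_1=-\alpha_2=\alpha\ge0$ (see [13]). We take $\alpha,\nu>0$ and write $\sigma(y)=y-\alpha\Delta y$ and $\beta=\alpha/\nu$. In a plane domain $\Omega$ with boundary $\Gamma$, steady flows with Navier slip satisfy

$$
\begin{cases}
-\nu\Delta y+\operatorname{curl}\sigma(y)\times y+\nabla\pi=u,\qquad \operatorname{div}y=0&\text{in }\Omega,\\
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\text{on }\Gamma .
\end{cases}\tag{1.1}
$$

Here $Dy$ is the symmetric gradient, $\operatorname{curl}y=\partial_1y_2-\partial_2y_1$, and $\omega\times y=\omega(-y_2,y_1)$ for a scalar $\omega$. The existence theory goes back to Cioranescu and Ouazar [9], who treated the Dirichlet condition by splitting the system into a Stokes problem and a transport equation. Busuioc and Ratiu [8] considered the slip condition. The natural space of forces is $H(\mathrm{curl})=\{u\in L^2:\operatorname{curl}u\in L^2\}$, and the corresponding velocities lie in $H^3$.

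Given $y_d\in L^2(\Omega)$, $\lambda\ge0$ and a nonempty closed convex set $U_{ad}\subset H(\mathrm{curl})$, we consider

$$
(P_\alpha)\qquad
\begin{cases}
\text{minimize}& J(u,y)=\frac12\|y-y_d\|_2^2+\frac\lambda2\|u\|_2^2\\
\text{over}&(u,y)\in U_{ad}\times H^3(\Omega)\text{ satisfying (1.1).}
\end{cases}
$$

For non-axisymmetric $\Omega$, Arada and Cipriano [5] proved that a solution $(\bar u,\bar y)$ exists if $U_{ad}$ is bounded. Their main result [5, Theorem 2.2] gives first order optimality conditions, with a unique adjoint state in $H^2$, provided that

$$
\bar\kappa\left(\|\bar u\|_2+\alpha\|\operatorname{curl}\bar u\|_2\right)<\nu^2,\tag{1.2}
$$

where $\bar\kappa$ depends on $\Omega$. Arada [4] treated the Dirichlet condition under the same restriction. Other work, such as [2, 6, 14], concerns time-dependent flows.

For steady equations of Navier–Stokes type, nonuniqueness of the state can be handled by approximate control problems [1, 3]. Equation (1.1) presents a further obstacle. The stream function $q$ of the adjoint state solves a transport equation $q-\beta\bar y\cdot\nabla q=g$. For the model saddle $\beta\bar y=\Lambda(x_1,-x_2)$, the homogeneous equation has the solution $|x_1|^{1/\Lambda}$, whose gradient is locally square integrable only if $\Lambda<2$. The adjoint equation contains the product of $\nabla q$ with $\operatorname{curl}\sigma(\bar y)$, which is only known to be in $L^2$. For $\Lambda\ge2$ this product therefore has no evident meaning.

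Our main theorem shows that, for balls and a larger class of admissible sets, optimality itself makes this product integrable, however strong the saddles are. The proof rests on the inequality

$$
\|f\|_\infty+\|\nabla f\|_s\le C\|f\|_2^{1/2}\,\|\Delta(f-b\cdot\nabla f)\|_2^{1/2}.
$$

It holds when $f-b\cdot\nabla f\in H^2\cap H^1_0$, for a divergence-free tangent field $b\in H^3$ of any size, with $s>1$ and $C$ depending on $b$. It makes the dangerous quadratic term of the optimality system sublinear. For general convex admissible sets we replace (1.2) by the local condition suggested by the model saddle.

Several ideas come from earlier work. Penalizing the state equation around a given solution is the method of Lions [15], and the qualification argument is the calmness argument of Clarke [10]. We use the classical moving frame for planar flows [11] and a commutator estimate in the spirit of DiPerna and Lions [12]. Slow growth of the gradient of autonomous planar flows was studied by Bonicatto and Marconi [7]. The role of hyperbolic stagnation points is known for the linearized Euler equations [16] and for viscoelastic stresses [18].

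Section 2 contains the statements and Section 3 the preliminaries. Sections 4 and 5 deal with the state and adjoint equations, and Section 6 with approximate control problems. The main results are proved in Section 7, and a lemma on trajectories in the appendix.

## 2. Statement of the main results

Throughout, $\Omega\subset\mathbb R^2$ is bounded and simply connected, with smooth boundary. We set $\nabla^\perp=(\partial_2,-\partial_1)$ and

$$
V=\{v\in H^1:\operatorname{div}v=0,\ v\cdot n|_\Gamma=0\},\qquad
Y=\{v\in V\cap H^3:(n\cdot Dv)\cdot\tau|_\Gamma=0\}.
$$

The integral over $\Omega$ of a product is written $(\cdot,\cdot)$.

**Definition 2.1.** Let $(\bar u,\bar y)$ solve $(P_\alpha)$ and let $\bar\omega=\operatorname{curl}\sigma(\bar y)$. A *multiplier* is a pair $(\lambda_0,p)\neq(0,0)$, with $\lambda_0\ge0$ and $p=\nabla^\perp q$, such that for some $s>1$

$$
q\in W^{1,s}_0(\Omega)\cap C(\bar\Omega),\qquad \bar y\cdot\nabla q\in L^2,\qquad \bar\omega\,p\in L^s,
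$$

and

$$
\big(p,\,-\nu\Delta z+\operatorname{curl}\sigma(z)\times\bar y+\bar\omega\times z\big)=\lambda_0(\bar y-y_d,z)\qquad\text{for all }z\in Y,\tag{2.1}
$$

$$
\big(q,\operatorname{curl}(v-\bar u)\big)+\lambda_0\lambda(\bar u,v-\bar u)\ge0\qquad\text{for all }v\in U_{ad}.\tag{2.2}
$$

Each term in (2.1) is integrable, because $p\cdot(\eta\times z)=-\eta\,z\cdot\nabla q$ for scalar $\eta$. Equation (2.1) is the adjoint equation of [5], with the derivatives placed on the test function. If $p\in L^2$, then (2.2) reads $(p+\lambda_0\lambda\bar u,v-\bar u)\ge0$.

The main theorem concerns admissible sets of the form

$$
U_{ad}=\{u\in H(\mathrm{curl}):\mathcal N(u)\le\rho\},\qquad
\mathcal N(u)=\tfrac12\|\operatorname{curl}u-f_0\|_2^2+\mathcal H(u),\tag{2.3}
$$

where $f_0\in H^1(\Omega)$, the function $\mathcal H:L^2\to[0,\infty)$ is convex and continuous, and $\rho>\inf\mathcal N$. Every ball of $H(\mathrm{curl})$ of positive radius whose centre has its curl in $H^1$ is of this form.

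**Theorem 2.2.** *Let $\alpha,\nu>0$, $\lambda\ge0$ and $y_d\in L^2$ be arbitrary, and let $U_{ad}$ be given by (2.3). Then every solution $(\bar u,\bar y)$ of $(P_\alpha)$ has a multiplier $(\lambda_0,\nabla^\perp q)$ with the following properties.*

*i) There are $\mu\ge0$ and $\zeta\in\partial\mathcal H(\bar u)$ such that $\lambda_0+\mu=1$, $\mu(\mathcal N(\bar u)-\rho)=0$, and, for all $v\in H(\mathrm{curl})$,*

$$
\big(q+\mu(\operatorname{curl}\bar u-f_0),\operatorname{curl}v\big)+(\lambda_0\lambda\bar u+\mu\zeta,v)=0.\tag{2.4}
$$

*ii) If $\mu>0$, then $\operatorname{curl}\bar u\in W^{1,s}\cap L^r$ for some $s>1$ and all $r<\infty$.*

*iii) With the other data fixed, there is a Lebesgue null set of levels $\rho$ outside which one can take $\lambda_0>0$ at every solution.*

To deal with general convex sets, define for a divergence-free tangent field $b\in C^1(\bar\Omega)$

$$
\Lambda(b)=\max\Big\{\sqrt{(-\det\nabla b(x))^+}\ :\ x\in\bar\Omega,\ b(x)=0\Big\},\qquad \mathrm{We}(y)=\Lambda(\beta y).
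$$

Thus $\Lambda(b)$ is the largest expansion rate at a stagnation point. It vanishes if no stagnation point is hyperbolic.

**Theorem 2.3.** *Let $U_{ad}$ be closed and convex, and let $2\le r<\infty$ be such that $\operatorname{curl}v\in L^r$ for all $v\in U_{ad}$. Every solution of $(P_\alpha)$ with $\mathrm{We}(\bar y)<r$ has a multiplier with $p\in L^s$ for some $s>r/(r-1)$. In particular, for any closed convex $U_{ad}\subset H(\mathrm{curl})$, the condition $\mathrm{We}(\bar y)<2$ gives a multiplier with $p\in L^2$.*

If $\Omega$ is not a disc, we show in Section 4 that every solution of (1.1) satisfies

$$
\mathrm{We}(y)\le\beta\|y\|_{C^1}\le C_\Omega\min(1,\sqrt\alpha)\,\nu^{-2}\big(\|u\|_2+\alpha\|\operatorname{curl}u\|_2\big).\tag{2.5}
$$

So (1.2), with a suitable constant, implies $\mathrm{We}(\bar y)<2$. The factor $\sqrt\alpha$ also gives a Fritz John version of [5, Theorem 2.3] without smallness.

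**Corollary 2.4.** *Assume that $\Omega$ is not a disc and that $U_{ad}$ is closed, convex and bounded. For all small $\alpha$, every solution $(u_\alpha,y_\alpha)$ of $(P_\alpha)$ has a multiplier $(\lambda_\alpha,p_\alpha)$. After normalization, and along a subsequence as $\alpha\to0$,*

$$
(u_\alpha,y_\alpha)\rightharpoonup(u_0,y_0)\ \text{in }H(\mathrm{curl})\times H^1,\qquad
(\lambda_\alpha,p_\alpha)\to(\lambda_0,p_0)\ne(0,0)\ \text{in }\mathbb R\times L^4 .
$$

*The pair $(u_0,y_0)\in U_{ad}\times V$ is a weak solution of the Navier–Stokes equations with Navier slip. Moreover $p_0\in V$ and, for all $z\in V$ and $v\in U_{ad}$,*

$$
2\nu(Dp_0,Dz)+(y_0\cdot\nabla z+z\cdot\nabla y_0,p_0)=\lambda_0(y_0-y_d,z),\qquad (p_0+\lambda_0\lambda u_0,v-u_0)\ge0 .
$$

**Remark 2.5.** Theorems 2.2 and 2.3 also hold for the Dirichlet condition, with $V$ replaced by $V\cap H_0^1$ and $Y$ by $V\cap H^1_0\cap H^3$. Their proofs use the boundary condition only through $y\cdot n=0$ and Lemma 3.1, which is valid in both cases.

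**Remark 2.6.** Theorem 2.2 covers solutions with arbitrarily large $\mathrm{We}(\bar y)$. Let $\Omega$ not be a disc. Take a divergence-free $y_d\in C_c^\infty(\Omega)$ with a strong saddle, and a ball centred at $0$ containing the force that produces $y_d$. As $\lambda\to0$, the optimal states tend to $y_d$ in $L^2$. Being bounded in $H^3$, they converge in $C^1$, so the saddle persists.

**Remark 2.7.** Every nonempty bounded closed convex set $U\subset H(\mathrm{curl})$ is a decreasing intersection of sets (2.3): take $f_0=0$, $\rho$ large and $\mathcal H=j\operatorname{dist}_{L^2}(\cdot,U)$. We have no estimates uniform in $j$, and we leave open the case of an arbitrary convex set with $\mathrm{We}(\bar y)\ge2$. Nor do we claim uniqueness or $H^2$ regularity of the adjoint state beyond (1.2).

## 3. Notation, assumptions and preliminary results

### 3.1 Functional setting

The norms of $L^s$ and $W^{1,s}$ are $\|\cdot\|_s$ and $\|\cdot\|_{1,s}$, and $s'$ is the conjugate exponent. Let $Z=H^2\cap H^1_0$, with norm $\|\Delta\cdot\|_2$. Agmon's inequality and interpolation give

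$$
\|v\|_\infty+\|v\|_{H^1}\le C\|v\|_2^{1/2}\|\Delta v\|_2^{1/2},\qquad v\in Z.\tag{3.1}
$$

The Helmholtz projection of a field $v\in L^2$ is $\mathbb Pv=\nabla^\perp\psi[v]$, with $\psi[v]\in H^1_0$. If $v\in H(\mathrm{curl})$, then $\psi[v]\in Z$ and $-\Delta\psi[v]=\operatorname{curl}v$.

We give $Y$ the scalar product of $H^3$, and $V$ the product $(v,z)_V=(v,z)+2\alpha(Dv,Dz)$. By Korn's inequality, the latter defines the $H^1$ topology. The embedding $Y\subset C^1(\bar\Omega)$ is compact, and so is the natural map $L^a\to V'$ for every $a>1$.

We use the following classical regularity result (see [17], and the proof of [5, Lemma 3.3], for the slip case). For $F\in H^1$, the Stokes problem $\sigma(y)+\nabla\pi=F$ has a unique solution $y\in Y$, and $\|y\|_{H^3}\le C\|F\|_{H^1}$.

**Lemma 3.1.** *The map $\operatorname{curl}\sigma:Y\to L^2$ is an isomorphism, whose inverse we denote by $K$. The space $Y$ is dense in $V$. There is a bounded injective operator $K^*:V'\to Z$ such that $(K^*G,\operatorname{curl}\sigma(z))=\langle G,z\rangle$ for all $z\in Y$.*

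**Proof.** Every $L^2$ function is the curl of an $H^1$ field, and curl-free fields are gradients. This gives the first assertion. For $v\in V$ and $z\in Y$, Green's formula yields

$$
(\psi[v],\operatorname{curl}\sigma(z))=(v,\sigma(z))=(v,z)_V.\tag{3.2}
$$

Hence only $v=0$ is $V$-orthogonal to $Y$. Finally set $K^*G=\psi[v]$, where $v$ is the Riesz representative of $G$. ∎

Since $Y\subset V$ is compact and dense, there is a basis that is orthogonal in both spaces, as in [9]. Let $Y_m$ be the span of its first $m$ elements. The corresponding projection $\Pi_m$ is orthogonal, and tends strongly to the identity, in both $V$ and $Y$.

### 3.2 Auxiliary results

Let $\mathcal B$ be the space of divergence-free fields $b\in C^1(\bar\Omega)$ tangent to $\Gamma$. The flow $\Phi_t$ of such a field consists of area-preserving $C^1$ diffeomorphisms of $\bar\Omega$ that leave $\Gamma$ invariant. We set

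$$
T_bq=q-b\cdot\nabla q=q-\operatorname{div}(bq),\qquad R_bg=\int_0^\infty e^{-t}\,g\circ\Phi_t\,dt .
$$

**Lemma 3.2.** *The operator $R_b$ is a contraction of $L^r$ for $1\le r\le\infty$, and its transpose is $R_{-b}$. For $g\in L^1$, the function $R_bg$ is the unique distributional solution in $L^1$ of $T_bq=g$. If $b_k\to b$ in $\mathcal B$ and $g_k\to g$ strongly (respectively weakly) in $L^r$, with $1<r<\infty$, then $R_{b_k}g_k\to R_bg$ in the same sense.*

**Proof.** The first sentence follows from preservation of area. For $v\in C^1_c(\Omega)$ we have $R_{-b}T_{-b}v=v$, so $R_bg$ is a solution.

The function $v_t=\int_0^te^{-t'}v\circ\Phi_{-t'}\,dt'$ belongs to $C^1_c(\Omega)$ and satisfies $T_{-b}v_t=v-e^{-t}v\circ\Phi_{-t}$. Testing $T_bq=0$ with $v_t$ and letting $t\to\infty$ gives $q=0$.

Finally, $R_{\pm b_k}v\to R_{\pm b}v$ uniformly for $v\in C(\bar\Omega)$. Density and duality give the last assertion. ∎

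**Lemma 3.3.** *If $b\in\mathcal B\cap H^3$ and $v\in Z$, then $T_bv\in H^1_0$ and*

$$
\Delta T_bv=T_b\Delta v-C_bv,\qquad\text{with}\quad \|C_bv\|_2\le C\|b\|_{H^3}\|\Delta v\|_2 .
$$

**Proof.** On $\Gamma$, the field $b$ is tangent and $\nabla v$ is normal, so $T_bv\in H_0^1$. The identity holds with $C_bv=2\sum_{i,j}\partial_ib_j\,\partial_{ij}v+\Delta b\cdot\nabla v$, by Leibniz's rule and density. This function is bounded in $L^2$ by $C(\|\nabla b\|_\infty\|v\|_{H^2}+\|\Delta b\|_4\|\nabla v\|_4)$. ∎

The next lemma controls the speed along trajectories. It makes no nondegeneracy assumption on the zeros of the field. Its proof is in the appendix.

**Lemma 3.4.** *Let $\bar b\in\mathcal B$ and $0<\theta<1$, with $\theta\Lambda(\bar b)<1$. There are $\delta>0$, $\gamma\in(0,1)$ and a relatively open set $N\subset\bar\Omega$ such that, uniformly for $b\in\mathcal B$ with $\|b-\bar b\|_{C^1}\le\delta$,*

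$$
\int_N|b|^{-l}\,dx\le C_l\qquad(0<l<2),\tag{3.3}
$$

$$
|b(\Phi_tx)|\le Ce^{\gamma|t|}\,w(x)\,|b(x)|\qquad(t\in\mathbb R,\ b(x)\neq0).\tag{3.4}
$$

*Here $w=|b|^{\theta-1}$ on $N$ and $w=1$ elsewhere.*

## 4. State equation

### 4.1 Fixed point formulation and estimates

For any $(u,y)\in H(\mathrm{curl})\times Y$, put

$$
\omega(u,y)=R_{-\beta y}(\beta\operatorname{curl}u+\operatorname{curl}y).
$$

Since $\Omega$ is simply connected, the momentum equation in (1.1) is equivalent to its curl, namely $T_{-\beta y}\operatorname{curl}\sigma(y)=\beta\operatorname{curl}u+\operatorname{curl}y$. By Lemmas 3.1 and 3.2, the pair $(u,y)$ solves (1.1) if and only if

$$
y=K\omega(u,y).\tag{4.1}
$$

Lemma 3.2 also gives

$$
\|\omega(u,y)\|_r\le\beta\|\operatorname{curl}u\|_r+\|\operatorname{curl}y\|_r,\tag{4.2}
$$

together with the following continuity property, used repeatedly below. If $(u_k,y_k)\rightharpoonup(u,y)$ in $H(\mathrm{curl})\times Y$, then $\omega(u_k,y_k)\rightharpoonup\omega(u,y)$ in $L^2$. The convergence is strong in $L^r$, $2\le r<\infty$, if $\operatorname{curl}u_k$ converges strongly in $L^r$.

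Suppose now that $\Omega$ is not a disc. Then $\|y\|_{H^1}\le C\|Dy\|_2$ on $V$ and $\|y\|_{H^3}\le C\|\operatorname{curl}\Delta y\|_2$ on $Y$ (see [5, Section 3]). A solution of (1.1) satisfies $2\nu\|Dy\|_2^2=(u,y)$ and $\alpha\operatorname{curl}\Delta y=\operatorname{curl}y-\omega(u,y)$. With (4.2) we obtain

$$
\|y\|_{H^1}+\|\omega(u,y)\|_2+\alpha\|y\|_{H^3}\le C_\Omega\nu^{-1}\big(\|u\|_2+\alpha\|\operatorname{curl}u\|_2\big),\tag{4.3}
$$

as in [5, Proposition 4.2]. Since $\|y\|_{C^1}\le C\|y\|_{H^1}^{1/2}\|y\|_{H^3}^{1/2}\le C\|y\|_{H^3}$, estimate (2.5) follows.

### 4.2 Linearization

**Lemma 4.1.** *Let $(u,y)\in H(\mathrm{curl})\times Y$, $g\in Z$ and $q=R_{\beta y}g$. Assume that $\operatorname{curl}u\in L^r$ and $q\in W^{1,r'}$ for some $2\le r<\infty$. Then, for $z\in Y$,*

$$
\frac{d}{dt}\Big|_{t=0}\big(\omega(u,y+tz),g\big)=(q,\operatorname{curl}z)+\beta\big(\omega(u,y)\nabla q,z\big).
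$$

**Proof.** Write $\omega_t=\omega(u,y+tz)$. By uniqueness, $q=R_{\beta(y+tz)}(g-t\beta z\cdot\nabla q)$. Pair this identity with $\beta\operatorname{curl}u+\operatorname{curl}(y+tz)$ and subtract the result for $t=0$. This gives

$$
(\omega_t-\omega_0,g)=t(q,\operatorname{curl}z)+t\beta(\omega_t\nabla q,z).
$$

It remains to note that $\omega_t\to\omega_0$ in $L^r$. ∎

## 5. Adjoint equation

Let $q$ have the regularity required in Definition 2.1. Then $-\alpha(p,\Delta z)=(q,\operatorname{curl}\sigma(z)-\operatorname{curl}z)$ for $z\in Y$. Multiplying (2.1) by $\beta$, we see that it is equivalent to

$$
g=T_{\beta\bar y}q,\qquad
(g,\operatorname{curl}\sigma(z))=(q,\operatorname{curl}z)+\beta\big(\bar\omega\nabla q+\lambda_0(\bar y-y_d),z\big)\quad\text{for all }z\in Y.\tag{5.1}
$$

This section provides estimates for the transport part of this system.

### 5.1 Sobolev estimates

**Proposition 5.1.** *Let $\bar b\in\mathcal B$ and $1<s<\infty$. The following estimates hold uniformly for $b$ in a neighbourhood of $\bar b$ in $\mathcal B$.*

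*i) If $s'>\Lambda(\bar b)$, then $\|R_bg\|_{1,s}\le C\|g\|_{H^2}$.*

*ii) If $s'>2\max(1,\Lambda(\bar b))$, then $\|R_bg\|_{1,s}\le C\|g\|_{H^1}$.*

*In both cases $R_b$ maps $Z$ into $W^{1,s}_0\cap C(\bar\Omega)$.*

**Proof.** Choose $\theta\in(0,1)$ with $\theta\Lambda(\bar b)<1$, and with $\theta s'>1$ in case i) or $\theta s'>2$ in case ii). Apply Lemma 3.4. By density it suffices to prove the estimates for smooth $g$. Let $q=R_bg$.

*Step 1. The gradient of the flow.* At almost every zero of $b$ we have $\nabla b=0$, and hence $\nabla\Phi_t=I$. Suppose that $b(x)\ne0$. Write $x_t=\Phi_tx$, $b_t=b(x_t)$ and $e=b/|b|$, and let $e^\perp$ be $e$ rotated by a right angle. Since $\nabla\Phi_t(x)b_0=b_t$ and $\det\nabla\Phi_t=1$, there is a scalar $c_t$ such that

$$
\nabla\Phi_t(x)e(x)=\frac{|b_t|}{|b_0|}e(x_t),\qquad
\nabla\Phi_t(x)e^\perp(x)=\frac{|b_0|}{|b_t|}e^\perp(x_t)+c_t\,e(x_t).\tag{5.2}
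$$

Let $\kappa=2e\cdot(Db)e^\perp$, a bounded function. The variational equation gives $\dot c_t=c_t\frac{d}{dt}\log|b_t|+\kappa(x_t)|b_0|/|b_t|$, so

$$
c_t=\int_0^t\frac{|b_0|\,|b_t|}{|b_{t'}|^2}\,\kappa(x_{t'})\,dt'.\tag{5.3}
$$

Applying (3.4) at the points $x$, $x_t$ and $x_{t'}$, we find for $t\ge0$

$$
|\nabla\Phi_t(x)|\le Ce^{\gamma t}\Big(w(x)+w(x_t)+\int_0^tw(x_{t'})^2\,dt'\Big).
$$

Since $(1-\theta)s<1$, estimate (3.3) bounds $w^2$ in $L^{s_1}$ for some $s_1>s$. As the flow preserves area, $\|\nabla\Phi_t\|_{s_1}\le C(1+t)e^{\gamma t}$. Therefore

$$
\nabla q=\int_0^\infty e^{-t}(\nabla\Phi_t)^\top(\nabla g)\circ\Phi_t\,dt,\tag{5.4}
$$

with absolute convergence in $L^s$. Assertion i) follows from Hölder's inequality, because $H^2\subset W^{1,l}$ for all finite $l$.

*Step 2. The estimate for data in $H^1$.* We have $\nabla q=\nabla g$ almost everywhere on $\{b=0\}$. On the invariant set $\{b\ne0\}$, let $P=e\cdot\nabla q$. By (5.2) and (5.4),

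$$
P(x)=\int_0^\infty e^{-t}\frac{|b_t|}{|b_0|}(e\cdot\nabla g)(x_t)\,dt=\frac{q(x)-g(x)}{|b(x)|}.\tag{5.5}
$$

For the other component, insert (5.3) in (5.4) and exchange the two time integrals, which Step 1 allows for almost every $x$. The inner integral reproduces $P(x_{t'})$, and we get

$$
(e^\perp\cdot\nabla q)(x)=\int_0^\infty e^{-t}\frac{|b_0|}{|b_t|}\big(e^\perp\cdot\nabla g+\kappa P\big)(x_t)\,dt .
$$

Since $|b_0|/|b_t|\le Ce^{\gamma t}w(x_t)$ and $w$ is bounded below by a positive constant,

$$
\|\nabla q\|_s\le C\big(\|w\nabla g\|_s+\|wP\|_s\big).
$$

The condition $\theta s'>2$ means $(2-\theta)s<2$, or equivalently $(1-\theta)\frac{2s}{2-s}<2$. By (3.3), $\|w\nabla g\|_s\le C\|\nabla g\|_2$.

Outside $N$ we have $w=1$. The first expression in (5.5), together with (3.4), gives $\|P\|_{L^s(\Omega\setminus N)}\le C\|\nabla g\|_s$.

In $N$ the second expression gives $w|P|=|b|^{\theta-2}|q-g|$. By (3.3), the first factor is bounded in $L^{s_2}(N)$ for some $s_2>s$. Moreover $\|q-g\|_l\le2\|g\|_l\le C_l\|g\|_{H^1}$ for every finite $l$. This proves ii).

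Finally, if $g\in Z$, then $R_bg$ is continuous and vanishes on the invariant set $\Gamma$. ∎

### 5.2 An interpolation inequality

**Proposition 5.2.** *Let $\bar b$, $s$ and $b$ be as in Proposition 5.1 ii), with $\|b\|_{H^3}\le C_0$. If $f\in L^2$ and $h=T_bf\in Z$, then*

$$
\|f\|_\infty+\|f\|_{1,s}\le C\|f\|_2^{1/2}\|\Delta h\|_2^{1/2},\tag{5.6}
$$

*where $C$ depends only on $\Omega$, $\bar b$, $s$ and $C_0$.*

**Proof.** For $\varepsilon>0$, let $S=(I-\varepsilon\Delta)^{-1}:L^2\to Z$. We have $\|Sv\|_2\le\|v\|_2$ and $\varepsilon\|\Delta Sv\|_2\le\|v\|_2$. By (3.1) and Lemma 3.3,

$$
\|Sv\|_\infty+\|Sv\|_{H^1}\le C\varepsilon^{-1/2}\|v\|_2,\qquad \varepsilon\|C_bSf\|_2\le C\|f\|_2 .
$$

Lemma 3.3 also shows that $T_bSf\in H^1_0$ and that $(I-\varepsilon\Delta)T_bSf=h+\varepsilon C_bSf$. Hence $T_bSf=S(h+\varepsilon C_bSf)$. On the other hand, $T_bf=S(h-\varepsilon\Delta h)$. Subtracting and using Lemma 3.2, we obtain

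$$
f=Sf-\varepsilon R_bS\big(\Delta h+C_bSf\big).
$$

The operator $R_b$ is bounded on $L^\infty$ and from $H^1$ to $W^{1,s}$, and $s<2$. The left side of (5.6) is thus at most $C(\varepsilon^{-1/2}\|f\|_2+\varepsilon^{1/2}\|\Delta h\|_2)$. Optimizing in $\varepsilon$ gives the result. ∎

## 6. Analysis of the approximate problems

Fix a solution $(\bar u,\bar y)$ of $(P_\alpha)$ and let $\bar J=J(\bar u,\bar y)$. For $y\in Y_m$ define

$$
E_m(u,y)=y-\Pi_mK\omega(u,y),\qquad \varepsilon_m=\tfrac1m+\|E_m(\bar u,\Pi_m\bar y)\|_Y .
$$

By (4.1) and the continuity of $\omega$, we have $\varepsilon_m\to0$.

**Lemma 6.1.** *Let $m_k\to\infty$, and let $(u_k,y_k)\in H(\mathrm{curl})\times Y_{m_k}$ be bounded in $H(\mathrm{curl})\times L^2$, with $E_{m_k}(u_k,y_k)\to0$ in $Y$. Then $(y_k)$ is bounded in $Y$, and every weak cluster point of $(u_k,y_k)$ solves (1.1).*

**Proof.** By (4.2) and interpolation, $\|y_k\|_Y\le C+C\|y_k\|_{H^1}\le C+C\|y_k\|_Y^{1/3}$. The weak continuity of $\omega$ then gives (4.1) in the limit. ∎

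Let $U\subset H(\mathrm{curl})$ be a closed convex set containing $\bar u$. Let $\Theta\ge0$ be convex and continuous on $H(\mathrm{curl})$, with bounded sublevel sets. We minimize over $U\times Y_m$ the functional

$$
I_m(u,y)=J(u,y)+\tfrac12\|y-\bar y\|_2^2+\Theta(u)+\tfrac1{2\varepsilon_m}\|E_m(u,y)\|_Y^2 .
$$

It is coercive and sequentially weakly lower semicontinuous, so it has a minimizer. Comparison with $(\bar u,\Pi_m\bar y)$ shows that

$$
\limsup_{m\to\infty}\ \min I_m\le\bar J+\Theta(\bar u).\tag{6.1}
$$

**Proposition 6.2.** *Let $(u,y)$ minimize $I_m$ and let $\omega=\omega(u,y)$. There is $G\in V'$ such that, with $g=K^*G$ and $q=R_{\beta y}g$,*

$$
(q,\operatorname{curl}(v-u))+\lambda(u,v-u)+\Theta'(u;v-u)\ge0\qquad\text{for all }v\in U.\tag{6.2}
$$

*If moreover $\operatorname{curl}u\in L^r$ and $R_{\beta y}Z\subset W^{1,r'}$ for some $2\le r<\infty$, then*

$$
\langle G,z\rangle=(q,\operatorname{curl}\Pi_mz)+\beta\big(\omega\nabla q+2y-\bar y-y_d,\ \Pi_mz\big)\qquad\text{for all }z\in V.\tag{6.3}
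$$

**Proof.** Define $\langle G,z\rangle=-\beta\varepsilon_m^{-1}(E_m(u,y),\Pi_mz)_Y$. Then $G=G\circ\Pi_m$, and $\langle G,K\eta\rangle=(g,\eta)$ for $\eta\in L^2$. The map $\omega$ is affine in $u$, and the derivative of the last term of $I_m$ in the direction $v-u$ is

$$
\big(g,R_{-\beta y}\operatorname{curl}(v-u)\big)=\big(q,\operatorname{curl}(v-u)\big).
$$

This gives (6.2).

Each coordinate of $\Pi_mK\omega$ is the scalar product of $\omega$ with an element of $Z$, by Lemma 3.1. Under the additional assumption, Lemma 4.1 applies to all of them. The derivative of the last term of $I_m$ in a direction $z\in Y_m$ is therefore

$$
\beta^{-1}\big[(q,\operatorname{curl}z)+\beta(\omega\nabla q,z)-\langle G,z\rangle\big].
$$

This gives (6.3) for $z\in Y_m$, and hence for all $z\in V$. ∎

We shall multiply (6.2) and (6.3) by normalizing factors $\lambda_k>0$ and absorb them into $G$, $g$ and $q$. For a sequence of minimizers with $m_k\to\infty$, equation (6.3) becomes

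$$
\langle G_k,z\rangle=(q_k,\operatorname{curl}\Pi_{m_k}z)+\beta\big(\omega_k\nabla q_k+\lambda_k(2y_k-\bar y-y_d),\ \Pi_{m_k}z\big).\tag{6.4}
$$

**Lemma 6.3.** *Assume (6.4), and that $y_k\rightharpoonup\bar y$ in $Y$, $\lambda_k\to\lambda_0$ and $g_k\rightharpoonup g$ in $Z$. Then $q_k\rightharpoonup q=R_{\beta\bar y}g$ in $L^2$, and in $W^{1,s}$ for each $s$ allowed in Proposition 5.1 with $\bar b=\beta\bar y$. If also*

$$
\omega_k\nabla q_k\rightharpoonup\bar\omega\nabla q\quad\text{in }L^a\text{ for some }a>1,\tag{6.5}
$$

*then $q$ has the regularity required in Definition 2.1 and satisfies (2.1).*

**Proof.** The convergence and regularity follow from Lemma 3.2, Proposition 5.1 and the identity $\beta\bar y\cdot\nabla q=q-g$. For $z\in Y$, the left side of (6.4) equals $(g_k,\operatorname{curl}\sigma(z))$, and $\Pi_{m_k}z\to z$ in $C^1$. The limit of (6.4) is thus (5.1). ∎

## 7. Proof of the main results

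### Proof of Theorem 2.2

*Step 1. Approximation of the solution.* Let $d(u)=(\mathcal N(u)-\rho)^+$. We use Section 6 with $U=H(\mathrm{curl})$ and

$$
\Theta_k(u)=\tfrac k2\,d(u)^2+\tfrac1k\,\mathcal N(u)+\tfrac12\|(I-\mathbb P)(u-\bar u)\|_2^2 .
$$

Since $\Theta_k(\bar u)\le\rho/k$, inequality (6.1) provides $m_k\ge k$ and a minimizer $(u_k,y_k)$ with

$$
I_{m_k}(u_k,y_k)\le\bar J+2\rho/k.\tag{7.1}
$$

It follows that $d(u_k)\to0$, that $(u_k)$ is bounded in $H(\mathrm{curl})$, and that Lemma 6.1 applies. Every weak cluster point is admissible for $(P_\alpha)$, so $\liminf J(u_k,y_k)\ge\bar J$. Then (7.1) forces $y_k\to\bar y$ and $(I-\mathbb P)(u_k-\bar u)\to0$ in $L^2$.

The state determines the curl of the force, so the only cluster point is $(\bar u,\bar y)$. With $\phi_k=\psi[u_k]$ and $\bar\phi=\psi[\bar u]$, we have

$$
y_k\rightharpoonup\bar y\ \text{in }Y,\qquad \phi_k\rightharpoonup\bar\phi\ \text{in }Z,\qquad u_k\to\bar u\ \text{in }L^2,\qquad \omega_k\rightharpoonup\bar\omega\ \text{in }L^2.\tag{7.2}
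$$

Fix exponents $s$, $r$ and $a$ such that

$$
2\max(1,\mathrm{We}(\bar y))<s'<r<\infty,\qquad \tfrac1a=\tfrac1r+\tfrac1s .
$$

Then $1<a<s<2$. For large $k$, Propositions 5.1 ii) and 5.2 apply to $b=\beta y_k$ with uniform constants.

*Step 2. Approximate optimality conditions.* Set

$$
\lambda_k=\big(1+k\,d(u_k)+\tfrac1k\big)^{-1},\qquad \mu_k=1-\lambda_k\in(0,1),
$$

and normalize by $\lambda_k$. Inequality (6.2) says that a linear functional on $H(\mathrm{curl})$ is dominated by $\mu_k\mathcal H'(u_k;\cdot)$. By the Hahn–Banach theorem, there is $\zeta_k\in\partial\mathcal H(u_k)$ such that, for all $v\in H(\mathrm{curl})$,

$$
\big(q_k+\mu_k(\operatorname{curl}u_k-f_0),\operatorname{curl}v\big)+\big(\lambda_k\lambda u_k+\mu_k\zeta_k+\lambda_k(I-\mathbb P)(u_k-\bar u),v\big)=0.\tag{7.3}
$$

Since $\mathcal H$ is Lipschitz near $\bar u$, the sequence $(\zeta_k)$ is bounded in $L^2$. Define

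$$
\xi_k=\psi[\zeta_k]-f_0,\qquad f_k=\operatorname{curl}u_k+\xi_k\qquad(k\ge1).
$$

These sequences are bounded in $H^1$ and $L^2$, respectively. Take $v=\nabla^\perp\varphi$ in (7.3), with $\varphi\in Z$. As $\operatorname{curl}v=-\Delta\varphi$ ranges over $L^2$, we get

$$
q_k=-\lambda_k\lambda\,\phi_k-\mu_kf_k.\tag{7.4}
$$

In particular $(q_k)$ is bounded in $L^2$. For each $k$, the functions $q_k$ and $\phi_k$ are bounded and $\mu_k>0$. Hence $f_k\in L^\infty$ and $\operatorname{curl}u_k\in L^r$. Since $r'<s$, the second part of Proposition 6.2 applies, and (6.4) holds.

*Step 3. A uniform estimate.* Write $b=\beta y_k$ and $h_k=T_bf_k$. In this step all constants are independent of $k$. Applying $T_b$ to (7.4) gives

$$
\mu_kh_k=-g_k-\lambda_k\lambda\,T_b\phi_k .
$$

By Lemma 3.3, both $T_b\phi_k$ and $h_k$ belong to $H^1_0$, and

$$
-\Delta T_b\phi_k=h_k-T_b\xi_k+C_b\phi_k\in L^2 .
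$$

Consequently $h_k\in Z$ and

$$
-\mu_k\Delta h_k+\lambda_k\lambda\,h_k=\Delta g_k+\lambda_k\lambda\,(T_b\xi_k-C_b\phi_k).
$$

The last term is bounded in $L^2$. Multiply by $-\Delta h_k$, integrate, and discard the nonnegative term $\lambda_k\lambda\|\nabla h_k\|_2^2$. With $X_k=1+\|\Delta h_k\|_2$, this yields

$$
\mu_kX_k\le\|\Delta g_k\|_2+C.\tag{7.5}
$$

Next, $\omega_k\nabla\phi_k$ is bounded in $L^a$, because $a<2$. From Lemma 3.1, (6.4) and (7.4) we deduce

$$
\|\Delta g_k\|_2\le C\|G_k\|_{V'}\le C+C\mu_k\|\omega_k\nabla f_k\|_a.\tag{7.6}
$$

Proposition 5.2 gives $\|f_k\|_\infty+\|f_k\|_{1,s}\le CX_k^{1/2}$. By (4.2) and interpolation between $L^2$ and $L^\infty$,

$$
\|\omega_k\|_r\le C(1+\|f_k\|_r)\le CX_k^{1/2-1/r}.
$$

Hence $\|\omega_k\nabla f_k\|_a\le CX_k^{1-1/r}$. Together with (7.5) and (7.6), this gives

$$
\mu_kX_k\le C+C\mu_k^{1/r}(\mu_kX_k)^{1-1/r}.
$$

The right side is sublinear in $\mu_kX_k$. We conclude that

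$$
\mu_kX_k+\|\Delta g_k\|_2\le C,\qquad \mu_k\|\omega_k\nabla f_k\|_a\le C\mu_k^{1/r}.\tag{7.7}
$$

*Step 4. Passing to the limit.* Along a subsequence, $\lambda_k\to\lambda_0$, $\mu_k\to\mu=1-\lambda_0$, $g_k\rightharpoonup g$ in $Z$ and $\zeta_k\rightharpoonup\zeta$ in $L^2$. Since $u_k\to\bar u$ in $L^2$, we have $\zeta\in\partial\mathcal H(\bar u)$. With $q=R_{\beta\bar y}g$, the limit of (7.3) is (2.4). We verify (6.5) in two cases.

If $\mu=0$, then (7.4) gives $q=-\lambda\bar\phi$. By (7.7), $\mu_k\omega_k\nabla f_k\to0$ in $L^a$. By (7.2), $\omega_k\nabla\phi_k\rightharpoonup\bar\omega\nabla\bar\phi$ in $L^a$. So (6.5) holds.

If $\mu>0$, then $(X_k)$ is bounded, and $(f_k)$ is bounded in $L^\infty\cap W^{1,s}$. As $(\xi_k)$ is bounded in $H^1$, we obtain assertion ii) and the strong convergence of $\operatorname{curl}u_k$ in $L^r$. Thus $\omega_k\to\bar\omega$ in $L^r$ while $\nabla q_k\rightharpoonup\nabla q$ in $L^s$, and (6.5) holds again. In this case $d(u_k)>0$ for large $k$ and $\mathcal N(u_k)\to\mathcal N(\bar u)$, so $\mathcal N(\bar u)=\rho$.

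This proves i), and Lemma 6.3 gives (2.1). By (2.4) and convexity, the left side of (2.2) is at least $\mu(\mathcal N(\bar u)-\mathcal N(v))$, which is nonnegative for $v\in U_{ad}$.

If both $\lambda_0$ and $q$ vanished, then $\mu=1$, and (2.4) would say that $\bar u$ minimizes $\mathcal N$. This contradicts $\mathcal N(\bar u)=\rho>\inf\mathcal N$. Hence $(\lambda_0,\nabla^\perp q)$ is a multiplier.

*Step 5. Qualification.* Let $\operatorname{val}(\rho)$ be the infimum of $(P_\alpha)$ at level $\rho$. This function is nonnegative and nonincreasing, so it is differentiable at almost every point where it is finite. At such a point there is $c_0\ge0$ with

$$
\operatorname{val}(\rho+t)\ge\operatorname{val}(\rho)-c_0t\qquad\text{for all }t\ge0 .
$$

Fix $k$ and let $m\to\infty$. By Lemma 6.1, a subsequence of minimizers of $I_m$ converges weakly to a solution $(u,y)$ of (1.1). We may assume that their values of $d$ converge to some $d_*\ge d(u)$. Then $J(u,y)\ge\bar J-c_0d_*$, and (6.1) gives

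$$
\tfrac k2d_*^2\le c_0d_*+\rho/k .
$$

So $kd_*$ is bounded independently of $k$. In Step 1 we can therefore choose $m_k$ so that $k\,d(u_k)$ is bounded as well. Then $\lambda_0>0$, which proves iii). ∎

### Proof of Theorem 2.3

We use Section 6 with

$$
U=\{v\in U_{ad}:\|\operatorname{curl}(v-\bar u)\|_r\le1\},\qquad \Theta(u)=\tfrac12\|u-\bar u\|_{H(\mathrm{curl})}^2 .
$$

Let $(u_k,y_k)$ minimize $I_k$. By Lemma 6.1, the weak cluster points are admissible for $(P_\alpha)$, so $\liminf J(u_k,y_k)\ge\bar J$. Then (6.1) shows that $u_k\to\bar u$ in $H(\mathrm{curl})$ and $y_k\rightharpoonup\bar y$ in $Y$.

Choose $s$ with $\max(1,\mathrm{We}(\bar y))<s'<r$. The sequence $(\omega_k)$ converges to $\bar\omega$ in $L^2$ and is bounded in $L^r$, so it converges in $L^{s'}$. By Propositions 5.1 i) and 6.2, equation (6.4) holds for large $k$. We normalize it by

$$
\lambda_k+\|G_k\|_{V'}=1 .
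$$

Along a subsequence, $\lambda_k\to\lambda_0$, $g_k\rightharpoonup g$ in $Z$, and $q_k\rightharpoonup q$ in $W^{1,s}_0$. Since $1/r+1/s<1$, condition (6.5) holds, and Lemma 6.3 gives (2.1). The limit of (6.2) is (2.2) for $v\in U$. It extends to $v\in U_{ad}$, because $\bar u+t(v-\bar u)\in U$ for small $t>0$.

It remains to prove nontriviality. By (6.4), $\langle G_k,z\rangle=(F_k,\Pi_kz)$, where

$$
F_k=\nabla^\perp q_k+\beta\omega_k\nabla q_k+\beta\lambda_k(2y_k-\bar y-y_d).
$$

These fields are bounded in some $L^a$ with $a>1$, and so are relatively compact in $V'$. The transposes of $\Pi_k$ tend strongly to the identity of $V'$. A subsequence of $(G_k)$ therefore converges strongly to some $G$, with $\lambda_0+\|G\|_{V'}=1$. If $q=0$, then $K^*G=T_{\beta\bar y}q=0$, so $G=0$ and $\lambda_0=1$. ∎

### Proof of Corollary 2.4

By (2.5), $\beta y_\alpha\to0$ in $C^1$, uniformly over the solutions. Theorem 2.3 thus applies with $r=2$ for small $\alpha$. By (4.3) and Lemma 3.2, along a subsequence, $(u_\alpha,y_\alpha)\rightharpoonup(u_0,y_0)$ and $\omega_\alpha=\operatorname{curl}\sigma(y_\alpha)\rightharpoonup\operatorname{curl}y_0$ in $L^2$. Since $y_\alpha\to y_0$ in $L^4$, the limit solves the Navier–Stokes equations.

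By (5.1) and Lemma 3.1, $g_\alpha=T_{\beta y_\alpha}q_\alpha$ is the stream function of some $v_\alpha\in V$. Using (3.2), we can write (5.1) as

$$
2\nu(Dv_\alpha,Dz)=(y_\alpha\cdot\nabla q_\alpha,\operatorname{curl}z)+\big(\omega_\alpha\nabla q_\alpha+\lambda_\alpha(y_\alpha-y_d),z\big),\qquad z\in V.\tag{7.8}
$$

Normalize by $\lambda_\alpha+\|v_\alpha\|_4=1$. For small $\alpha$, the flow of $\beta y_\alpha$ satisfies $|\nabla\Phi_t|\le e^{t/2}$, so (5.4) gives $\|\nabla q_\alpha\|_4\le2$. Taking $z=v_\alpha$ in (7.8) bounds $v_\alpha$ in $H^1$.

Along a further subsequence, $\lambda_\alpha\to\lambda_0$ and $v_\alpha\to p_0$, weakly in $H^1$ and strongly in $L^4$. In particular $\lambda_0+\|p_0\|_4=1$. For each $t$, the flow $\Phi_t$ tends to the identity in $C^1$. Hence (5.4) and dominated convergence give $p_\alpha\to p_0$ in $L^4$.

We can now pass to the limit in (7.8). This gives the stated adjoint equation, because $\operatorname{curl}z\times y_0+\operatorname{curl}y_0\times z$ and $y_0\cdot\nabla z+z\cdot\nabla y_0$ differ by a gradient. The variational inequality follows from (2.2) and the weak lower semicontinuity of the $L^2$ norm. ∎

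## Appendix

**Proof of Lemma 3.4.** Write $\Lambda=\Lambda(\bar b)$ and $\ell=\sqrt{(-\det\nabla\bar b)^+}$. Choose $\varepsilon>0$ such that $\gamma=\theta\Lambda+3\varepsilon<1$.

*Step 1. Construction of $N$.* The set $\{\bar b=0,\ \ell\ge\varepsilon\}$ is compact, and $\nabla\bar b$ is invertible at each of its points. It is therefore a finite set $\{x^j\}$, possibly empty. Let $N$ be the union of the sets $N_j=B(x^j,r_0)\cap\bar\Omega$, with $r_0$ so small that their closures are disjoint.

Any two points of $\bar\Omega$ can be joined within $\bar\Omega$ by a path whose length is comparable to their distance. If $r_0$ and $\delta$ are small, then $\nabla b$ is close to $\nabla\bar b(x^j)$ near $x^j$. Integrating along such paths gives

$$
|b(x)-b(x')|\ge c|x-x'|\qquad\text{for }x,x'\in\overline{N_j}.
$$

If $x'$ minimizes $|b|$ on $\overline{N_j}$, then $2|b(x)|\ge c|x-x'|$ there. This proves (3.3). Since $\bar b$ does not vanish on the relative boundary of $N$, we may decrease $\delta$ so that $|b|>\delta$ on that boundary.

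*Step 2. Growth at slow points.* At a zero $x$ of $\bar b$, the gradient of the flow of $\bar b$ is $e^{tB}$, where $B=\nabla\bar b(x)$. Since $B^2=-(\det B)I$,

$$
|e^{tB}|\le(1+|t|\,|B|)\,e^{\ell(x)|t|}.
$$

Fix $L>0$ with $1+L\|\nabla\bar b\|_\infty\le e^{\varepsilon L}$. Then $|e^{\pm LB}|\le e^{(\Lambda+\varepsilon)L}$ at all zeros of $\bar b$, and $|e^{\pm LB}|\le e^{2\varepsilon L}$ at those outside $N$.

The matrices $\nabla\Phi_{\pm L}(x)$ depend continuously on $(b,x)\in\mathcal B\times\bar\Omega$. By compactness, after decreasing $\delta$ again, the condition $|b(x)|\le\delta$ implies

$$
|\nabla\Phi_{\pm L}(x)|\le e^{(\Lambda+3\varepsilon)L},\qquad\text{and}\qquad |\nabla\Phi_{\pm L}(x)|\le e^{3\varepsilon L}\ \text{ if }x\notin N.\tag{A.1}
$$

*Step 3. Conclusion.* Let $t>0$; negative times are treated in the same way. Let $t_*$ be the first time in $[0,t]$ at which the speed along the trajectory of $x$ is at least $\delta$, with $t_*=t$ if there is none. As $b$ is bounded, $|b(\Phi_tx)|\le C|b(\Phi_{t_*}x)|$.

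On $[0,t_*)$ the speed is below $\delta$, so the trajectory does not cross the relative boundary of $N$. Split this interval into pieces of length $L$ and one shorter remainder. From (A.1) and the identity $b(\Phi_{t_*}x)=\nabla\Phi_{t_*}(x)b(x)$, we obtain

$$
|b(\Phi_tx)|\le Ce^{3\varepsilon t}|b(x)|\quad(x\notin N),\qquad |b(\Phi_tx)|\le Ce^{(\Lambda+3\varepsilon)t}|b(x)|\quad(x\in N).
$$

The first inequality gives (3.4) outside $N$. In $N$, the second gives

$$
|b(\Phi_tx)|\le C|b(\Phi_tx)|^\theta\le Ce^{\gamma t}|b(x)|^\theta,
$$

which is (3.4). ∎
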